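# Ricci-Filtration Is Turing Complete: Convergence of Discrete Ricci Flow on Query–Chunk Graphs Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Ricci flow changes the edge lengths of a graph according to their Ollivier curvature. Ricci-Filtration runs this flow on a graph formed by a query and its retrieved chunks, and keeps the chunks whose query edges end up short. Its authors proved separation on one symmetric family of graphs, but gave no guarantee for general embeddings and chose the number of iterations empirically. We show that no general iteration bound exists. From any two-counter machine we compute a finite list of embeddings on which the normalized flow converges if and only if the machine halts. The same equivalence holds for stabilization of the returned chunk set. We use the median dissimilarity graph, unit initial weights, unit step, the practical parameters $\alpha=1/2$, $p=2$, and the cutoff $\eta=1$. Consequently, convergence of normalized discrete Ricci flow on finite unweighted graphs is undecidable. Even among inputs on which the filter stabilizes, the number of iterations required has no computable bound.

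## 1 Introduction

The discrete Ricci flow of Ni et al. (2019) shortens edges of positive Ollivier curvature (Ollivier, 2009) and lengthens edges of negative curvature. After some number of iterations, the long edges are cut. Qin and Huang (2026) applied this procedure to retrieval-augmented generation. Their method, Ricci-Filtration, joins dissimilar chunks to each other, joins the query to every chunk, and thresholds the query edges after $M$ iterations. It is natural to ask whether its answer eventually becomes independent of $M$, and how large $M$ must be.

The available results cover other settings. Ni et al. (2019) and Qin and Huang (2026) analyze symmetrically linked cliques. Kotharkar (2026) follows a related reweighting of the stochastic block model for a fixed number of steps. Bai et al. (2020) establish existence and uniqueness for a continuous-time flow and ask whether it has a limit. The closest general result is that of Li and Münch (2024), who prove convergence of a discrete-time flow with surgery when the neighbor measures are fixed. In Ricci-Filtration, the measures change with the lengths.

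We prove that this feedback supports arbitrary computation. Our contributions are as follows.

1. Convergence of the flow and stabilization of the filter are undecidable, and the stabilization time has no computable bound.
2. On a large family of graphs, the forced query edges reduce the flow to an explicit softmax recursion.
3. From unit weights, this recursion approximates a Lotka–Volterra-type competition system with any prescribed rational interaction matrix. Moreover, it preserves every partial symmetry of that matrix exactly.

Undecidability in dynamics goes back at least to Moore (1990). It is known for neural networks (Siegelmann and Sontag, 1995), systems with piecewise constant derivatives (Asarin et al., 1995) and replicator equations (Andrade et al., 2022). Those constructions choose their coefficients and initial states, whereas we may choose only an unweighted graph. We borrow the idea of simulating a machine by a piecewise linear network from this literature. Our clock is the heteroclinic cycle of May and Leonard (1975), analyzed in the usual logarithmic coordinates (Hofbauer and Sigmund, 1998). Our exact symmetries come from the extension theorem of Hrushovski (1992) and Herwig (1995).

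Section 2 fixes notation, Section 3 states the results, and Section 4 discusses their scope. The main proofs are in the appendices.

## 2 Preliminary

### 2.1 Counter machines

A two-counter machine has finitely many states and two nonnegative integer counters, initially zero. Each step reads the state and tests which counters vanish. It then changes the state and changes each counter by at most one. Whether the halting state is reached is undecidable (Minsky, 1967). We take this state to be absorbing.

### 2.2 Discrete Ricci Flow

Consider a connected graph with at least three vertices, positive edge lengths $w$ and path metric $d$. For $\alpha=1/2$ and $p=2$, put

$$
\nu_x(v)=\frac{e^{-d(x,v)^2}\,\mathbf 1_{v\sim x}}{\sum_{v'\sim x}e^{-d(x,v')^2}},\qquad m_x=\frac{\delta_x+\nu_x}{2},\qquad \kappa_{xy}=1-\frac{W(m_x,m_y)}{d(x,y)},
$$

where $W$ is the 1-Wasserstein distance. One unit step multiplies each $w_{xy}$ by $1-\kappa_{xy}$ and rescales the lengths to have mean one. Let $w^{(M)}$ be the result of $M$ steps from $w^{(0)}\equiv1$.

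If every edge is a shortest path, the update before rescaling is $w_{xy}\mapsto W(m_x,m_y)$. The triangle inequality for $W$ preserves this property. Hence $w=d$ on edges at all times.

## 3 Undecidability of Ricci-Filtration

**Algorithm 1 (Qin and Huang, 2026; unit step).** The input is a budget $M$ and embeddings of a query $q$ and of the chunks.

1. Join two nodes if their cosine dissimilarity is at least the median. Also join $q$ to every chunk.
2. Compute $w^{(M)}$.
3. Keep the chunks $x$ with $w^{(M)}_{qx}\le1$.

**Theorem 3.1.** *From a two-counter machine one can compute integer embeddings and a distinguished chunk with the following properties.*

1. *If the machine halts, then $w^{(M)}$ converges and Algorithm 1 returns the same set for all large $M$.*
2. *Otherwise, $w^{(M)}$ does not converge. The distinguished chunk is kept for infinitely many $M$ and discarded for infinitely many $M$.*

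*If the machine runs for at least $s$ steps, the status of the distinguished chunk changes at least $s-1$ times.*

**Corollary 3.2.** *It is undecidable whether $w^{(M)}$ converges on a given finite unweighted graph, even when the graph has a universal vertex. There is no computable $M_0(N)$ such that every input with $N$ chunks and eventually constant output has constant output from budget $M_0(N)$ onward.*

*Proof.* The first assertion is immediate. A computable $M_0$ would bound the halting time of every halting machine by $M_0(N)+1$. ∎

The geometric part of the proof is the following proposition. For a nonnegative matrix $A$, put

$$
\Gamma^0_j(y)=1-y_j^2-(Ay)_j .
$$

In the system $\dot y_j=y_j\Gamma_j^0(y)$, we say that species $i$ *inhibits* species $j$ with weight $A_{ji}$. On a time grid $h\mathbb N$, the symbol $\int_I$ denotes $h$ times the sum over $I$, and $\operatorname{Var}_I$ denotes total variation.

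**Proposition 3.3 (Realization with exact partial symmetries).** *Let $A$ be a nonnegative rational matrix with zero diagonal, indexed by a finite set $P$. Let $0<t_*\le(100(1+\|A\|_\infty))^{-2}$ be rational. One can compute a nonnegative extension of $A$ to a finite set $J\supseteq P$ with the following property.*

*Given rationals $\vartheta$ and $\delta\in(0,1)$, one can compute a graph with a universal vertex $q$ in which more than half of all pairs are edges. For some $\gamma,h\in(0,\delta)$ and some edges $e_j$, $j\in P$, the variables $y_j(t)=w^{(t/h)}_{e_j}/\gamma$ satisfy the following at grid times $t\ge t_*$.*

*(a) Always $y_j\le t_*^{-1/2}$. At the first such time, $y_j\ge t_*^{-1/2}/3$.*

*(b) We have*
$$
\log y_j(t+h)-\log y_j(t)=h\big(\Gamma_j(y(t))+\xi_j(t)\big).
$$
*The supremum norm and Lipschitz constant of $\Gamma-\Gamma^0$ on $[0,t_*^{-1/2}]^P$ are at most $\delta$. Also $|\xi|\le\delta$, and $\int_I|\xi|\le\delta(1+\operatorname{Var}_Iy)$ for every interval $I$.*

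*(c) Let $\iota:S\to S'$ be a bijection between subsets of $P$ that preserves the entries of $A$. If $y$ vanishes outside $S$, then $\Gamma_{\iota(j)}(\iota y)=\Gamma_j(y)$ for all $j\in S$.*

*(d) Put $y_j=0$ outside $P$. Each $j\in J$ has a nonempty class of* probe *chunks. They are kept when $y_j^2+16(Ay)_j<\vartheta-\delta$, and discarded when this quantity exceeds $\vartheta+\delta$. No other chunk changes status.*

*(e) If $y(t)$ converges, then $w^{(M)}$ converges.*

Appendix B derives Theorem 3.1 from the proposition, and Appendix C proves the proposition.

### 3.1 Graph construction from embeddings

Every graph in Proposition 3.3 arises from step 1 of Algorithm 1. Suppose it has $N$ vertices. Give each edge a coordinate, equal to $1$ at one endpoint, $-1$ at the other and $0$ elsewhere. Give each vertex private coordinates equal to $1$ until its squared norm is $N$.

The cosine dissimilarity is then $1+1/N$ on edges and $1$ on non-edges. Since edges are in the majority, the median is $1+1/N$, and step 1 returns the graph.

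### 3.2 Illustrative example

Call $x_j=-\log y_j$ the *depth* of species $j$. We store a number as a difference $v=x_a-x_{a'}$, that is, as the logarithmic ratio of two very short edges. An arbitrarily small difference between their growth rates would eventually erase $v$. Property (c) makes the rates exactly equal while the number is stored.

To read $v$, we let both species grow. They become large at times separated by approximately a constant multiple of $|v|$. During that interval, another pair is made to sink at unequal rates. This adds $\pm\rho|v|+O(1)$ to a second stored number. We cannot prescribe $\rho$ exactly, but (c) makes it the same for every transfer.

## 4 Discussion and Limitations

The theorem identifies an obstruction to a general convergence theory. Every decidable sufficient condition for convergence must miss some graphs on which the flow converges. Likewise, a guarantee that a computable budget gives the eventual output needs assumptions on the embeddings.

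Our graphs are very large, and the theorem concerns exact real arithmetic. It does not predict performance with twenty chunks and twenty iterations. We treat the unit step, as in the theoretical results of Qin and Huang, and make no claim about smaller steps or continuous time.

## Impact Statement

This work is theoretical. It clarifies which guarantees are possible for curvature-based filters.

# Appendix

## A Theoretical foundation

### A.1 Transport in the presence of a query

Our graphs contain a set of universal vertices, called *hubs*, one of which is $q$. Automorphisms permute them arbitrarily. Put $f=0$ on hubs and $f(x)=w_{qx}$ elsewhere. Define

$$
s_x=\sum_v\nu_x(v)f(v),\qquad g_{xy}=f(x)+f(y)-d(x,y).
$$

We call $g_{xy}$ the *saving* of the pair. It vanishes if exactly one of $x,y$ is a hub, or if neither is a hub and a shortest path between them meets one.

Let $\Delta=2(m_x-m_y)$. Canceling common mass gives

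$$
2W(m_x,m_y)=\sum_v f(v)|\Delta(v)|-\max_\pi\sum_{v,v'}\pi(v,v')g_{vv'},\tag{1}
$$

where $\pi$ transports the surplus $\Delta_+$ to the deficit $\Delta_-$.

### A.2 Extending partial symmetries

**Theorem A.1 (Herwig, 1995).** *Every finite structure in a finite relational language is an induced substructure of a finite structure in which all isomorphisms between its induced substructures extend to automorphisms.*

Apply this to $P$, with one binary relation for each positive value of $A$. An extension can be found by exhaustive search. In the extension, let $A_{ji}$ be the largest label on the pair, or zero if there is no label or $i=j$.

All singletons of $P$ are isomorphic, so $P$ lies in one orbit. Let $J$ be that orbit. Then $\operatorname{Aut}(J,A)$ is transitive, and every $\iota$ in Proposition 3.3(c) extends to an element of it.

### A.3 Effectivity

Each choice of a sufficiently large or small parameter below is governed by explicit recursions, or by bounds for elementary functions and their derivatives on bounded sets. These choices are therefore computable.

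## B Proof of Theorem 3.1

### B.1 A network with absolute values

Absolute values of vectors are taken coordinatewise in this subsection.

**Lemma B.1.** *From a machine one can compute a vector $V\ge0$ and matrices $W_0,\dots,W_{d-1}$, $d\ge3$, with entries in $\{0,\pm1\}$, where $W_{d-1}$ has an extra* test *row, such that the following holds.*

*Fix $C$, and let $2\le\rho\le C$. Start from $v=U_0V+O(\sqrt{U_0})$ and apply cyclically*
$$
v\mapsto\rho W_l|v|+\text{an error of norm at most }C,\tag{2}
$$
*removing the test coordinate after each cycle. For large $U_0$, the test coordinate of cycle $s$ is at most $-U_0/2$ if the machine halts within $s$ steps, and at least $U_0/2$ otherwise.*

*Proof.* Encode a configuration by a unit $U$, by $U$ times the indicator of each state, and by $U$ times each counter. The function

$$
\chi(x)=(3x-U)_+-(3x-2U)_+
$$

equals $0$ for $x\le U/3$ and $U$ for $x\ge2U/3$.

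For each state coordinate $\pi$ and each pattern of zero tests, form $(\chi(\pi)+Z_1+Z_2-2U)_+$. Here $Z_i$ is $\chi(n_i)$ or $U-\chi(n_i)$, according to the pattern, and $n_i$ is the counter coordinate. If all input errors are at most $U/4$, this expression is exactly $U$ for the applicable instruction and $0$ for the others. The new state coordinates and the counter increments are linear combinations of these expressions. Keep $U$ unchanged, and let the test be $U$ minus twice the new halting coordinate.

Since $x_+=(x+|x|)/2$, each positive part can be implemented by one layer. That layer copies the available nonnegative values and appends one absolute value. Clear denominators in each layer. Then duplicate coordinates, replacing each integer weight by that many signed unit weights.

One cycle of (2) thus performs a machine step, multiplies by a fixed bounded factor of at least $2$, and adds an error $O(1)$. In the first cycle the error is $O(\sqrt{U_0})$.

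Inductively, $U_s\ge(3/2)^sU_0$. State errors do not accumulate. The error in $n_i/U$ is $O(U_0^{-1/2})$ after the first cycle, and grows by $O((s+1)/U_s)$ in each later cycle. Its total is less than $1/4$ for large $U_0$, which closes the induction. ∎

### B.2 The competition system

Each coordinate $i$ of each layer has four *register species* $a_i,a_i',z_i,z_i'$. Layers are indexed modulo $d$. The test coordinate has only an $a$-pair, written $H,H'$. The *targets* of layer $l$ are the $a$-pairs of the rows of $W_l$.

A cycle consists of the following phases. For $l=0,\dots,d-1$ in turn:

- **Reset($l$)** enables all $z$-pairs of layer $l$ and all its targets.
- For each coordinate $i$ of layer $l$, **Arm($i$)** enables $z_i,z_i'$. It is followed by **Fire($i$)**, which enables $z_i,z_i',a_i,a_i'$.

The last phase, **Test**, enables $H,H'$.

Phase $r$ has a clock species $c_r$, with indices taken cyclically. We also add two starting species $o,o'$. The nonzero weights are as follows.

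| Inhibitor | Inhibited species | Weight |
|---|---|---|
| $c_r$ | all clocks except $c_r,c_{r+1}$ | $D$ |
| $c_r$ | register species not enabled in phase $r$ | $2$ |
| clock of Fire($i$) | $a_i,a_i'$ | $1-\sigma^2$ |
| clock of Test | $H,H'$ | $1-\sigma^2$ |
| each of $a_i,a_i'$ | $z_i$ | $2/\sigma$ |
| each of $a_i,a_i'$ | $z_i'$ | $3/(4\sigma)$ |
| $z_i',z_i$, if $(W_l)_{ji}=1$ | $a_j,a_j'$, respectively | $\omega$ |
| $z_i',z_i$, if $(W_l)_{ji}=-1$ | $a_j',a_j$, respectively | $\omega$ |
| $H,H'$ | each other | $1/4$ |
| $H$ | $c_1$ | $2/\sigma$ |
| $o'$ | $o$ | $2$ |
| $o$ | $j\notin\{o,o',c_1\}$ | $L\mu_j$ |

Let $1/\omega$ be four times the largest layer size. Choose a positive rational $\sigma\le1/5$ with $\omega/(2\sigma^2)\ge3$. Put $\mu_{a_i}=1+V_i$ in layer $0$, and $\mu_j=1$ for all other register species.

We next choose $D$ large, then the clock values $\mu_j$ large, and then $L$ large. Apply Proposition 3.3 with $t_*=L^{-3}$. We choose $\vartheta$ in Section B.6, and $\delta$ last. All implicit constants in this appendix are independent of $L$ and of time.

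### B.3 The initial state

Comparison with $\dot y=y(2-y^2)$ gives $y_j(t)\le C(1+t^{-1/2})$. Also $y_{o'}\ge0.9$, so $y_o\le Ce^{-t/2}$ for $t\ge1$.

The inhibition of $o$ has bounded integral on $[t_*,1]$, so $y_o$ is bounded below there. Hence $I_o=\int_{t_*}^{t}y_o$ lies between two positive absolute constants for all $t\ge1$.

Summing (b) gives, for $1\le t\le t_0:=\sqrt L$,

$$
x_j(t)=L\mu_jI_o+O(\sqrt L)\qquad(j\notin\{o,o',c_1\}).
$$

The inhibition of $c_1$ also has bounded integral on $[t_*,1]$, and it is negligible on $[1,t_0]$. At time $t_0$, therefore, $c_1$ and $o'$ are arbitrarily close to $1$, and the other clocks and all registers have depth of order $L$. The numbers $v_i=x_{a_i}-x_{a_i'}$ in layer $0$ satisfy the initial condition of Lemma B.1, with $U_0=LI_o$.

After $t_0$, we absorb the effect of $o$ into $\xi$. This effect is $O(Le^{-t/2})$, so its supremum and integral tend to zero as $L\to\infty$. Thus (b) and (c) hold for the remaining species with an arbitrarily small tolerance $\delta_0$. All coordinates stay below $2$.

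### B.4 Motion near equilibria

Let $y^S$ be an equilibrium of $\dot y_j=y_j\Gamma_j^0(y)$ with support $S$. Call it *regular* if the eigenvalues of its Jacobian on $S$ have negative real parts, and $\Gamma_j^0(y^S)\ne0$ for all $j\notin S$.

For small $\delta_0$, the Lipschitz inverse function theorem gives a unique nearby equilibrium $\hat y^S$ for $\Gamma$ with the same support. Put $\lambda_j(S)=\Gamma_j(\hat y^S)$. For the supports used below, $y^S$ is unique. Property (c) therefore gives:

$$
\lambda_j(S)\text{ depends only on the isomorphism type of }\big(A|_{S\cup\{j\}},\,S,\,j\big).\tag{3}
$$

An *$S$-plateau* is a time interval on which $|y-y^S|\le\epsilon_0$.

**Lemma B.2.** *Suppose $y^S$ is regular and $\epsilon_0,\delta_0$ are small. On every $S$-plateau $I$, the quantities $\int_I|y-\hat y^S|$ and $\operatorname{Var}_Iy$ are $O(1)$. Each depth $x_j$ changes by $-\lambda_j(S)|I|+O(1)$.*

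*Proof.* For $j\notin S$, the growth rate has fixed sign and is bounded away from zero. Thus $\int_Iy_j=O(1)$.

On $S$, use logarithmic coordinates and a norm in which the linearized step contracts by $1-ch$. Small $\epsilon_0$ and $\delta_0$ preserve this contraction. Summation gives

$$
\int_I|y-\hat y^S|\le C\Big(1+\int_I|\xi|\Big),\qquad \operatorname{Var}_Iy\le C\int_I\big(|y-\hat y^S|+|\xi|\big).
$$

Combining these with $\int_I|\xi|\le\delta_0(1+\operatorname{Var}_Iy)$ bounds all three quantities. The last assertion follows because $\Gamma$ is Lipschitz. ∎

We also use an elementary scalar comparison. Suppose $0<y\le2$ has growth rate $r-y^2+O(\epsilon)$, where $r\ne0$ is constant and $\epsilon$ is small. Apart from an interval of bounded length, $y$ is then first $O(\epsilon)$ and later $\sqrt{r_+}+O(\epsilon)$. Either part may be absent.

### B.5 The sequence of phases

Fix $\epsilon\ll\epsilon_0$ and take $\delta_0\ll\epsilon$. A species *arrives* when it rises to $\epsilon$. Phase $r$ runs from the arrival of $c_r$ to that of $c_{r+1}$, and the first phase begins at $t_0$. Call $t+L$ the *age*.

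**Lemma B.3.** *Suppose that $|x_H-x_{H'}|$ exceeds a sufficiently large constant at the start of each Test phase reached so far. Then each phase consists of boundedly many regular plateaus and a remainder of bounded length. The support of its last plateau consists of $o'$, its clock, and:*

- *all enabled species, in Reset and Arm;*
- *$a_i,a_i'$, in Fire($i$);*
- *the initially shallower of $H,H'$, in Test.*

*Every phase ends, except a Test phase in which $H$ is shallower.*

*Proof.* We use induction with the following additional hypothesis. At the start of phase $r$, at age $\tau$, the next clock has depth at least $D\tau/5$. Every species other than $c_r$ and the previous final support has depth at least $cL$. Section B.3 supplies this initially.

*The change of clock.* The previous final support does not inhibit $c_r$, so $c_r$ approaches $1$ in bounded time. It then drives the preceding clock and all non-enabled registers below $\epsilon$, again in bounded time. They remain there until the phase ends. Only the enabled species remain to be considered.

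*Reset, Arm and Fire.* Apply the scalar comparison in the order of inhibition. In Reset and Arm, the $z$-species have $r=1$. In Reset, the targets have $r\ge3/4$, apart from the mutual inhibition of $H,H'$.

In Fire, the $a$-species have $r=\sigma^2$. When zero, one or two of them are present, the values of $r$ are

$$
1,\,-1,\,-3\quad\text{for }z_i,\qquad 1,\ \tfrac14,\,-\tfrac12\quad\text{for }z_i'.
$$

The only cycle of inhibition in these phases is the pair $H,H'$ in Reset. Up to a small error, each has rate at least $1/2-y^2$. Each therefore exceeds $1/2$ within bounded time of arriving, and stays above $1/2$.

For constant inputs, the pair has a unique positive equilibrium, with entries in $[2^{-1/2},1]$. Subtract the equilibrium equations. Once both species exceed $1/2$, each deviation has a damping coefficient $y+y^*>1$, while the cross coefficient is $1/4$. Thus the larger deviation decreases exponentially to $O(\epsilon)$.

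*Test.* The first species to arrive approaches $\sigma$ in bounded time. The other is still deep, and its rate becomes approximately $\sigma^2-\sigma/4<0$. It does not arrive during the phase.

All equilibria just described are regular. Their Jacobians are triangular, apart from the diagonally dominant block of $H,H'$, and all the relevant rates are nonzero.

*Duration.* Register depths are at most $C_1\tau$, with $C_1$ independent of $D$. All the stated arrivals therefore occur within time $C_2\tau+O(1)$, with $C_2$ also independent of $D$.

Growth rates are at most $2$, so the phase lasts at least $D\tau/11$. Take $D\ge22(C_2+1)$. The second half of the phase then lies on its last plateau. Every absent species except $c_{r+1}$ sinks there at a rate bounded below.

If the phase ends at age $\tau'$, its duration is at least $\tau'/2$. The clock $c_{r+2}$ sinks at rate at least $D/2$, apart from bounded time, and so reaches depth at least $D\tau'/5$. This restores the hypothesis.

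Finally, the next clock has rate close to $1$, unless $H$ has won the Test. In that case its rate is close to $-1$. ∎

### B.6 The stored numbers

We now verify (2). At the end of Reset($l$), every pair that was reset has depth difference $O(1)$.

First consider an $a$-pair of layer $l$ before it fires. Its two members have identical relations, in both directions, with every species present. The same holds for a $z$-pair between Reset and Arm, and for the $a$-pairs of layer $0$ during Test. By (3) and Lemma B.2, these depth differences change by $O(1)$ per phase. In particular, only bounded time in Arm($i$) is spent with exactly one of $z_i,z_i'$ present.

Next consider a target $(a_j,a_j')$ during Arm($i$) and Fire($i$). If $(W_l)_{ji}=0$, or if neither $z_i$ nor $z_i'$ is present, its two rates are equal by (3). They are also equal on the support $\{o',c_r,z_i,z_i'\}$. To see this, exchange $z_i$ with $z_i'$ and $a_j$ with $a_j'$.

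The only remaining plateaus have support

$$
S_1=\{o',c_r,a,z_i'\},
$$

where $a$ is the first of $a_i,a_i'$ to arrive. At that arrival, the other has depth $|v_i|+O(1)$. On $S_1$, it rises at a rate $\lambda=\sigma^2+O(\delta_0)$. The total time on these plateaus is therefore $|v_i|/\lambda+O(1)$. This includes the case of nearly simultaneous arrivals.

On $S_1$, the target species inhibited by $z_i'$ sinks faster than its partner by $\lambda'=\omega/2+O(\delta_0)$. By (3), both $\lambda$ and $\lambda'$ are exactly the same for every layer, source and target. Hence Fire($i$) adds

$$
\rho(W_l)_{ji}|v_i|+O(1),\qquad \rho=\lambda'/\lambda\ge2,
$$

to $v_j$. Summing over $i$ proves (2). By induction on cycles, Lemma B.1 supplies the margin required by Lemma B.3.

Take a probe of $c_1$ as the distinguished chunk. Let $y^{\rm halt}$ be the equilibrium with $o'$ and the Test clock equal to $1$, with $H$ equal to $\sigma$, and with all other species zero. Choose $\vartheta\in[1/3,2/3]$ different from the finitely many numbers

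$$
(y^{\rm halt}_j)^2+16(Ay^{\rm halt})_j,\qquad j\in J.
$$

Then take $\delta$ sufficiently small.

In every cycle won by $H'$, the quantity $y_{c_1}^2+16(Ay)_{c_1}$ exceeds $0.8$ during the first phase and is below $1/4$ late in Test. By (d), the distinguished chunk is first discarded and later kept. If the machine never halts, this repeats forever, and $y_{c_1}$ does not converge.

If the machine halts, then $H$ wins a Test phase, and the last plateau is infinite. By Lemma B.2, $y$ converges to a point within $O(\delta)$ of $y^{\rm halt}$. Properties (d) and (e) give stabilization of the output and convergence of the lengths. Section 3.1 supplies the embeddings. ∎

## C Proof of Proposition 3.3

### C.1 The graph

Take $J$ from Section A.2. We choose the following parameters in order: a large odd integer $n$, a small $\beta$ with $1/\beta\in\mathbb N$, positive rationals $K,K'$, a large integer $k$, and a much larger integer $m$.

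By Dirichlet's theorem, we may require $k-1$ to be prime and $k$ to be divisible by $4$ and by all denominators below. Put $b=2(k^2-k+1)$.

There are two kinds of *cell*. Both are $k$-regular graphs on $b$ vertices.

- An **active cell** is the incidence graph of the projective plane over $\mathbb F_{k-1}$. It is arc-transitive and has girth $6$. From any vertex, there are $k(k-1)$ vertices at distance two and $(k-1)^2$ at distance three.
- An **inert cell** is the Cayley graph of $\mathbb Z_b$ with generators $\pm i,\pm ki$ for $1\le i\le k/4$. Its diameter is at most $6$.

Every vertex outside a cell will be adjacent to all of it or to none of it. The *core* consists of the following classes.

**Sites.** Site $j\in J$ is a disjoint union of cells. They are active if $j\in P$ and inert otherwise. All sites have equal size.

**Chains.** For each $A_{ji}>0$, add classes called rungs $1,\dots,n$. Regard site $j$ as rung $0$.

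- A vertex of site $j$ has $A_{ji}\beta k$ neighbors in rung $1$.
- For $1\le r<n$, a vertex of rung $r$ has $b^2/\beta$ neighbors in rung $r-1$ and $b^2$ in rung $r+1$.
- A vertex of rung $n$ has $b/\beta$ neighbors in rung $n-1$ and is adjacent to one cell of site $i$.
- A vertex of site $i$ has $A_{ji}\beta^{n+1}k$ neighbors in rung $n$. These edges are called *sensor edges*.

**Stubs and probes.** Each site has a stub class and a probe class. A cell has one stub neighbor. A stub is adjacent to $b$ cells and one probe. A probe has $K'k$ stub neighbors.

The edge count falls by the factor $\beta$ at each rung, so these degrees are consistent. Realize them by biregular bipartite graphs, treating cells as single nodes. Then pass to a finite cover in which this graph of nodes has girth at least $k$.

Add a *ballast*, with no edges to the core. It has two completely joined sides, each a disjoint union of $m$ cliques of size $m$. Finally, add $Kk$ hubs.

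The ballast has $m^4+m^3-m^2$ edges, whereas half the number of vertex pairs is $m^4+O_k(m^2)$. This proves the density assertion for large $m$.

### C.2 The reduced flow

Let $u_j$ be the internal edge length of active site $j$, and put $u_j=0$ for inert sites. Call the edges between hubs, within ballast cliques and within inert cells *transient*.

Let $X$ list the ballast value $f_B$, the values $f_a$ of the core classes, and the savings $g$ on edges between core classes. Normalization determines the remaining length $w_B$, between the two ballast sides.

We will show that the limiting equations, as $m\to\infty$ and then $k\to\infty$, are

$$
\begin{aligned}
f_B^+&=\tfrac12f_B+\tfrac14, & f_a^+&=\tfrac12(f_a+s_a+f_B),\\
g^+&=\tfrac12g+f_B+\mathbf 1_{\rm sensor}\,\nu_*\big(f_i-\tfrac34u_i\big), & u_j^+&=\tfrac12(1+3\theta_j)u_j .
\end{aligned}\tag{4}
$$

Here $\nu_*$ is the neighbor mass that rung $n$ places on site $i$, and $\theta_j$ is the neighbor mass that a vertex of site $j$ places on its own cell.

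The masses in (4) are obtained by normalizing the following weights, where $w=f_a+f_{a'}-g$ is the relevant edge length.

- At a site, the weights are $I=e^{-u_j^2}$ for its cell and $Ke^{-f_j^2}$ for the hubs. An attached rung has weight $E=ce^{-w^2}$ if it contains $ck$ neighbors.
- At a rung, they are $e^{-w^2}$ for the preceding class and $\beta e^{-w^2}$ for the following class.
- At a stub, all mass is on the site.
- At a probe, they are $Ke^{-f^2}$ for the hubs and $K'e^{-w^2}$ for the stubs.

For $\beta=0$ and $K=K_0:=2e^{9/16}$, there is a *base fixed point* with

$$
u=0,\quad f_B=\tfrac12,\quad g=1,\quad \theta=\tfrac13,\quad f_{\rm site}=\tfrac34,\quad f_{{\rm rung}\ r}=\tfrac34+\tfrac r2,\quad f_{\rm stub}=\tfrac54,\quad f_{\rm probe}=1 .
$$

The last value is obtained by choosing $K'=K_0'$ so that a probe places mass $2/5$ on stubs.

**Lemma C.1.** *In a fixed neighborhood $\mathcal U$ of the base point, with small transient lengths, the exact flow has the form*
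$$
X^+=F(X,u)+O(\zeta),\qquad u_j^+=u_j\exp\big(\varphi_j(X,u)+O(\zeta)\big),
$$
*where $\zeta$ is the largest transient length and $\zeta^+\le0.9\zeta$. The constants are uniform in small $\beta$ and large $k,m$. The maps $F,\varphi$ are equivariant under $\operatorname{Aut}(J,A)$. They converge to the maps in (4) in supremum and Lipschitz norms.*

*Proof.* We first justify using one length for each edge type, where inert cell edges are typed by their generators. Automorphisms acting within a single cell preserve the symmetry there.

Suppose all lengths are bounded above, and core edges outside cells are bounded below. A shortest path avoiding the hubs then uses boundedly many of the latter edges. By the girth assumption, formula (1) depends only on the edge type and the class sizes. These bounds hold in $\mathcal U$. They also hold on each bounded initial time interval, as Section C.4 shows.

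Call rung and stub vertices *high*. If $v$ is high and $x,y$ are core neighbors of $v$, then $g_{xv}+g_{vy}\le2f(v)$ in $\mathcal U$. Thus $w_{xv}+w_{vy}\ge f(x)+f(y)$, and a shortest path through $v$ can be rerouted through a hub.

Consequently, two core vertices have positive saving only if they are adjacent, lie in one cell, or are both adjacent to one cell or probe. Write $N[x]$ for the closed neighborhood of $x$. We evaluate (1) in five cases.

*Core edges outside cells.* Let $xy$ be such an edge, with $y$ high. Within the core, the surplus lies on $N[x]\setminus\{y\}$, and the deficit lies on $y$ and $N[y]\setminus N[x]$. The first sum in (1) is

$$
f(x)+s_x+f(y)+s_y+O(1/k).
$$

The best saving available at $y$ is $g_{xy}$. Indeed, a path through $x$ cannot improve it, since $g_{vx}\le2f(x)$. The total saving at $y$ is

$$
g_{xy}\big(1-\max\{\nu_x(y),\nu_y(x)\}\big).
$$

If $x$ is high, this holds because only $x$ offers a positive saving. Otherwise $\nu_x(y)>\nu_y(x)$, so $x$ can fill the whole deficit at $y$.

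There are further savings only when $x$ lies in a cell $C$. At $v\in C\setminus N[x]$, the best saving is $2f(x)-d(v,C\cap N[x])$. This is close to $3/2$, whereas savings from outside $C$ are at most approximately $1$. The demand is $O(\beta)$, while the surplus on the internal neighbors of $x$ is close to $1/3$.

In an active cell, symmetry spreads this demand evenly, so all best savings are attained simultaneously. Their total is

$$
\nu_y(x)\Big[k(k-1)\big(2f(x)-u\big)+(k-1)^2\big(2f(x)-2u\big)\Big].
$$

For an inert cell, the same formula holds with $u=0$ and an error $O(\zeta)$, by the diameter bound. The expression tends to $\nu_*(2f(x)-3u/2)$ for sensor edges, and to zero otherwise.

*Active cell edges.* All external mass cancels. Girth $6$ shows that every plan for the remaining mass has the same cost. Thus

$$
2W=u\big(1+(3-4/k)\theta\big).
$$

*Query edges to the core.* The measure $\nu_q$ has mass $1-O_k(m^{-2})$ on the ballast. That mass has no saving with the core and can supply the other hubs. Each surplus core vertex has mass $O_k(m^{-2})$ and can be sent to its best deficit vertex. Hence

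$$
2W=f(x)+s_x+f_B+O_k(m^{-2}).
$$

*Ballast edges.* For an edge between the sides, all surplus can be sent across at the minimum possible cost $w_B$. Thus $W=w_B(1+O_k(1/m))$. These edges form a fraction $1-O_k(1/m)$ of the graph. Therefore $w_B$ and the normalization factor both tend to $1$.

For a query edge to the ballast, the core surplus covers any hub deficit. The only positive saving is $2f_B-w_B$, between the two sides. It applies to the smaller of the surplus on one side and the deficit on the other, both of which tend to $1/2$. Hence

$$
2W=f_B+w_B/2+O_k(1/m).
$$

*Transient edges.* Hub edges and ballast clique edges join twins, so $W\le w/2$. In an inert cell, coupling by translation gives $W\le(1+\theta)w/2$. This proves the bound on $\zeta^+$.

These formulas give (4), using $g_{xy}^+=f^+(x)+f^+(y)-w_{xy}^+$. They extend as formulas to a full neighborhood of the base point.

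Their remainders are sums, maxima and minima of products of lengths and masses, with the small coefficients indicated above. Logarithmic derivatives of the masses are bounded. The remainders therefore tend to zero in Lipschitz norm as well.

Finally, when $\zeta=0$, an inert cell contributes exactly as an active cell with $u=0$. Both are single metric points with $b$ vertices and internal degree $k$. The formulas then depend only on $(J,A)$ and the displayed variables, which proves exact equivariance. ∎

At the base point, the Jacobian of (4) in $X$ is triangular. Its diagonal entries are $19/24$ at sites, $17/40$ at probes and $1/2$ elsewhere. After shrinking $\mathcal U$, the map $F(\cdot,u)$ is therefore a $0.9$-contraction in a suitable norm.

For small $u$, let $X^*(u)$ be its fixed point, and put

$$
R_j(u)=\varphi_j(X^*(u),u).
$$

Both maps are exactly equivariant. They converge in Lipschitz norm to their smooth counterparts for (4).

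### C.3 The interaction coefficients

We compute these smooth counterparts. A dot denotes a first-order variation. At $X^*$, each core class satisfies $f=s+1/2$. For a site, this equation reads

$$
Ke^{-f^2}(f-\tfrac12)-\tfrac12I+\sum_eE_e(f-\tfrac12-f_e)=0,
$$

where $e$ runs over attached rungs. Linearizing it and the multiplier $(1+3\theta)/2$ gives, to leading order in $\beta$,

$$
\tfrac54\dot f=\tfrac12\dot I+\sum_e\big[(f_e-\tfrac14)\dot E_e+E_e\dot f_e\big],\qquad \dot R=\tfrac12\dot f+\tfrac13\dot I-\tfrac16\sum_e\dot E_e.\tag{5}
$$

At $\beta=0$, substituting $\dot I=-u_j^2$ gives the second-order terms

$$
\dot f_j=-\tfrac25u_j^2,\qquad \dot R_j=-c_0u_j^2,\qquad c_0=\tfrac8{15}.\tag{6}
$$

Since only the ratio $K/I$ matters at $\beta=0$, we also have $\partial R_j/\partial\log K=-c_0\ne0$.

Now differentiate with respect to $u_i$ at $u=0$. The only direct dependence is through the sensor edges. Fix the chain for $A_{ji}$.

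Up to $O(\beta)$, the length between rungs $r-1$ and $r$ is $r$, and the sensor length is $w_*=(n+1)/2$. Let $\nu_r$ be the mass that rung $r$ places on the following class. All equalities in the next calculation hold up to factors $1+O(\beta)$. We have

$$
\nu_r=\beta e^{r^2-(r+1)^2}\quad(r<n),\qquad \nu_n=\beta e^{n^2-w_*^2}.
$$

Differentiating the fixed-point equations gives

$$
\dot w_*=\tfrac32\nu_nu_i,\qquad \dot f_n=\tfrac12(n^2-1)\nu_n\dot w_*,\qquad \dot f_r=-(2r+1)\nu_r\dot f_{r+1}\quad(r<n).\tag{7}
$$

For the middle identity, use $\dot\nu_n=-2w_*\nu_n\dot w_*$ and $f_i-f_{n-1}=-(n-1)/2$. For the last, use $\dot\nu_r=-2(r+1)\nu_r\dot f_{r+1}$ and $f_{r+1}-f_{r-1}=1$, and add the direct term $\nu_r\dot f_{r+1}$.

To justify the omitted terms, expand the inverse of the linearized fixed-point equation about its triangular value at $\beta=0$. Each passage toward rung $0$ costs a factor $\beta$. A passage from the end of a chain into its sensed site costs $\beta^{n+1}$. Thus rung $r$ responds at order $\beta^{n+2-r}$, and sites respond at order $\beta^{n+2}$. Feedback from a preceding rung, or through another chain, has at least one extra factor $\beta$.

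Let $E=A_{ji}\beta e^{-1}$ be the weight of rung $1$ at site $j$. Then $\dot E=-2E\dot f_1$, and (5) gives

$$
\dot f_j=-\tfrac45E\dot f_1,\qquad \dot R_j=-\tfrac1{15}E\dot f_1.\tag{8}
$$

The product $E\prod_r\nu_r$ telescopes to $E_*=A_{ji}\beta^{n+1}e^{-w_*^2}$, the weight of rung $n$ at site $i$. Since $n$ is odd, (7) and (8) yield

$$
\dot R_j=-\frac{(2n-1)!!\,(n^2-1)}{30}\,E_*\dot w_* .
$$

By (5), the direct effects of this chain on $f_i$ and $R_i$ are only $O(n^2)E_*\dot w_*$. Their ratios to $\dot R_j$ tend to zero as $n\to\infty$. A long chain therefore acts essentially in one direction.

Sum over chains and apply Taylor's theorem. For $K=K_0+O(\beta)$,

$$
R_j(u)=r_0-a_n\beta^{n+2}\big[(Au)_j+\epsilon_nu_j+O(\beta|u|)\big]-c_0u_j^2+O\big(\beta|u|^2+|u|^3\big).\tag{9}
$$

Here $a_n>0$ and $\epsilon_n\to0$. By transitivity, $r_0=r_0(K,\beta)$ does not depend on $j$. Set

$$
\gamma=a_n\beta^{n+2}/c_0,\qquad h=c_0\gamma^2 .
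$$

Since $r_0(K_0,0)=0$ and $\partial_Kr_0\ne0$, we can choose a rational $K=K_0+O(\beta)$ with $|r_0-h|\le\beta h$.

Define $\Gamma_j(y)=R_j(\gamma y)/h$ using the exact finite graph. Equation (9) and Lemma C.1 give the approximation in (b), on taking $n$ large, then $\beta$ small, and then $k,m$ large. Exact equivariance and Section A.2 give (c).

For the probes, $f_{\rm stub}=f_j+1/2$ and $f_{\rm probe}=\pi f_{\rm stub}+1/2$, where $\pi$ is the mass on stubs. Differentiating at $\pi=2/5$ gives

$$
\dot f_{\rm probe}=-\tfrac3{20}\dot f_{\rm probe}-\tfrac7{20}\dot f_j .
$$

By (6) and (8), the change in $f_j$ is $-\frac25\gamma^2\big(y_j^2+16(Ay)_j+o(1)\big)$. The probe value has nonzero derivative in $K'$, and $K'$ does not affect the sites in (4). We may therefore choose a rational $K'$ such that, at $X^*(\gamma y)$,

$$
f_{\rm probe}=1+\tfrac{14}{115}\gamma^2\big(y_j^2+16(Ay)_j-\vartheta+o(1)\big).\tag{10}
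$$

Transitivity makes one choice work for every $j$. The error tends to zero in the same order of limits, uniformly on bounded sets.

### C.4 Reaching the base point from unit weights

Fix a finite number of iterations. Let $m,k\to\infty$ and then $\beta\to0$.

The calculations for edges outside cells in Lemma C.1 remain valid up to vanishing errors, provided $g\le f(v)$ at high vertices in the limit. Indeed, the additional savings within cells involve only mass $O(\beta)$. Thus the equations for $X$ in (4) hold with $\beta=0$. Here $I$ is the average of $e^{-w^2}$ over the cell edges at a vertex.

These equations give

$$
f_B(M)=\tfrac12(1+2^{-M}),\qquad g(M)=1+M2^{-M}.
$$

Every core class satisfies $f\ge f_B$ by induction. For a high class,

$$
(f-g)^+=\tfrac12\big[(f-g)+(s-f_B)\big].
$$

Its neighbor mass lies in the core, so $s\ge f_B$. The condition $g\le f$ holds initially and therefore persists.

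Single-vertex neighbor masses tend to zero. Hence $m_x,m_y$ have total variation distance at least $1/2-o(1)$, and every limiting edge length is at least $2^{-M}$. In particular, $I\le e^{-4^{-M}}$. Each site satisfies

$$
f^+=\tfrac12\big((1+\theta)f+f_B\big),\qquad \theta\le\big(1+K_0e^{4^{-M}-f^2}\big)^{-1}.
$$

Rounding upward gives the following bounds.

| $M$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $f\le$ | 1 | 1.111 | 1.172 | 1.200 | 1.210 |
| $\theta\le$ | 0.222 | 0.433 | 0.514 | 0.543 | 0.552 |

Put $\psi(f)=f/(1+e^{f^2}/K_0)$. Since $I\le1$,

$$
f^+\le f+\tfrac12\big(f_B-\psi(f)\big),\tag{11}
$$

and the right side is increasing in $f$. The function $\psi$ is strictly log-concave, with $\psi(3/4)=1/2$ and $\psi(1.21)>0.54>f_B(4)$.

Thus $\psi<1/2$ on $(0,3/4)$ and $\psi>1/2$ on $(3/4,1.21]$. It follows that $f\le1.21$ and $\theta\le0.552$ at all times, and that $\limsup f\le3/4$.

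Transient lengths consequently shrink by a factor at most $0.8$ per step. For an active cell, coupling the internal neighbors gives $u^+\le(1+3\theta)u/2$. As $M\to\infty$,

$$
\theta\le(1+2e^{u^2})^{-1}+o(1).
$$

Hence $u\to0$, and $I\to1$ at every site. Now (11) holds with equality up to $o(1)$. Since $f\ge1/2$, we obtain $f\to3/4$.

The rungs and stubs converge successively. At the limiting inputs, the probe update has derivative between $27/64$ and $1/2$, so the probes converge too. The limiting orbit therefore converges to the base point. All these estimates are uniform over the cell lengths allowed by the inequalities.

### C.5 Passing to the slow scale

In $\mathcal U$, define the lag $\ell(M)=|X(M)-X^*(u(M))|$. Contraction gives

$$
\begin{aligned}
\ell(M+1)&\le0.9\,\ell(M)+C|u(M+1)-u(M)|+C(0.9)^M,\\
\log(u_j^+/u_j)&=R_j(u)+O\big(\ell+(0.9)^M\big).
\end{aligned}\tag{12}
$$

The constants are independent of $\beta,k,m$.

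At $\beta=0$, the sites are uncoupled and can be treated separately. Since $u_j^+/u_j\to1$, we have $(0.9)^M=o(u_j^2)$. Dividing the first inequality of (12) by $u_j^2$ and using the second shows that the site's lag is $o(u_j^2)$.

By (6), the increments of $u_j^{-2}$ therefore tend to $2c_0$. It follows from (12) that $\ell=O(M^{-3/2})$.

Fix a small $\epsilon>0$ and then a large $M_1$. By Section C.4 and continuity, for small $\beta$ and large $k,m$, the actual flow satisfies

$$
c_0M\le u_j(M)^{-2}\le4c_0M\quad(j\in P),\qquad \ell(M)\le\epsilon/M\tag{13}
$$

at $M=M_1$. We claim that (13) persists until $M_*=\lceil t_*/h\rceil$.

Suppose it holds at $M<M_*$. Then $h\le t_*/M$ and $c_0\gamma|u|_\infty\le\sqrt{t_*}/M$. By (9) and (12),

$$
\big|\log(u_j^+/u_j)+c_0u_j^2\big|\le\frac{2t_*+(1+\|A\|_\infty)\sqrt{t_*}+C(\beta+\epsilon+M^{-1/2})}{M}\le\frac1{10M}.
$$

Here $\|A\|_\infty$ refers to the original matrix on $P$. The increment of $u_j^{-2}$ thus differs from $2c_0$ by at most $0.8c_0+O(1/M)$. This preserves the first part of (13).

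Also $|u^+-u|\le CM^{-3/2}$, so (12) preserves the second part. This proves the claim.

At $M_*$, the bounds (13) give the initial bounds in (a), and summing (12) gives $\ell=O(\gamma^3)$.

As long as $y_j\le t_*^{-1/2}$ for all $j$, we have $|u^+-u|=O(\gamma h)$. Hence $\ell=O(\gamma^3)$ persists, and the error in (b) satisfies $\xi=O(\gamma)$. Growth rates are negative whenever $y_j\ge2$, so the orbit never leaves this box. This completes (a).

Summing (12) over any later interval gives

$$
\int_I|\xi|\le C\gamma\,(1+\operatorname{Var}_Iy),
$$

which completes (b).

The lag is $o(\gamma^2)$, so (10) proves the assertion about probes in (d). Every other query edge stays near $0$, $1/2$, $3/4$, or a value at least $5/4$. Its status is therefore constant.

Finally, if $y$ converges, then (12) gives $\ell\to0$. Thus $X$ converges, and the transient lengths tend to zero. This proves (e). ∎
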